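# Timing versus mixing in the purification of a continuously monitored quantum oscillator

Claude

*Autonomous unpublished manuscript*

**Abstract.** A detector that switches rapidly among quadratures acts as a stationary mixture of them. We ask whether the timing of the measurements can sustain a higher average purity than the best mixture. For a classical Kalman–Bucy filter it cannot, because of a convexity that backaction destroys. We find an explicit inequality that replaces this convexity for Gaussian states of a thermally damped oscillator, monitored with an efficiency above the squared thermal purity. For one detector of fixed strength, no angle protocol beats the best mixture in the long run, whatever the anisotropy of the measurement frame. The same holds for two detectors of which the stronger is at least as efficient, provided that the best mixture is not a fixed angle or that turning down the weaker detector does not help. Timing does win in three other settings. At a common efficiency, a full-rank stationary measurement is beaten by a periodic one with the same time average if and only if it is anisotropic. Some pairs of settings are better alternated at a finite frequency than mixed. Finally, for suitable pairs of coupled oscillators, a phase-locked detector sustains a purity arbitrarily close to one while every mixture gives a purity arbitrarily close to zero.

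## I. INTRODUCTION

Continuous monitoring can keep a quantum system far purer than its environment would, and how well it does so depends on what is measured at each moment. For a qubit, adapting the observable speeds up purification [1]. For an oscillator in a Gaussian state, the conditional covariance follows a noiseless Riccati equation [2,3], so choosing the observables is a deterministic scheduling problem.

Sabbagh, Movilla Miangolarra, Jordan, and Georgiou [4] recently studied this problem for a thermally damped oscillator whose detectors can be turned to any quadrature angle. In their vibrational protocols the angle oscillates so fast that only the fraction of time spent at each angle matters. We call the resulting stationary measurement a *mixture*. A general protocol has more freedom. It can resonate with the oscillator, or squeeze the state first and measure its long axis afterwards. We ask whether such timing can sustain a purity that mixing cannot. In an anisotropic frame, the numerically optimized protocols of Ref. [4] lead the vibrational ones over a finite horizon, which might suggest that it can.

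The closest earlier result is classical. Le Ny, Feron, and Dahleh [5] showed that fast switching approaches the optimal long-run cost for scheduling Kalman–Bucy filters. They apply Jensen's inequality to the equation for the inverse covariance, which requires process noise that does not depend on the sensor. Backaction violates this requirement. On the quantum side, stationary measurements have been optimized for a fixed master equation [6], particular pulse trains have been analyzed [7,8], and modulations have been optimized numerically for sensing [9]. Reference [4] compares families of protocols and verifies a necessary condition for optimality in the isotropic frame. We know of no sharp bound over all protocols in an anisotropic frame.

Section II sets up the model. Section III gives our main tool: a stationary measurement is globally optimal if it is optimal to first order and its purity gradient is positive semidefinite. Certifying a steady state by a storage function is a standard idea [10,11]. Our contribution is to construct one for the Riccati equation with backaction. We then treat three settings.

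*i) Angle protocols (Sec. IV).* For one detector, and for two under the conditions of Proposition 2, the best mixture is optimal among all protocols at every anisotropy.

*ii) Variable-strength protocols (Sec. V).* At a common efficiency, timing does not help under convex instantaneous constraints that allow attenuation. It can help if only the average measurement is constrained, or if attenuation is forbidden. The underlying mechanisms are the Lie-bracket effect of Goh [12] and the frequency test of Bittanti, Fronza, and Guardabassi [13].

*iii) Two oscillators (Sec. VI).* With a second mode, the advantage of timing can be as large as the range of the purity allows.

All proofs are in the Appendix.

## II. CONDITIONAL GAUSSIAN DYNAMICS

### A. Protocols and mixtures

We use the model of Ref. [4]. The oscillator has frequency $\omega$ and decay rate $\kappa$, and the bath has occupation $\bar n$. Write $\Sigma_{\rm th}=(\bar n+\frac12)I$ and $\eta_{\rm th}=(2\bar n+1)^{-2}$. Let $J=\left[\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right]$, and let $\operatorname{adj}Y=JYJ^\top$ for symmetric $Y$. The covariance of an initially Gaussian state obeys

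$$\dot\Sigma_t=A\Sigma_t+\Sigma_tA^\top+2\kappa\Sigma_{\rm th}+K_{\theta_t}-\Sigma_tR_{\theta_t}\Sigma_t,\qquad A=-\omega J-\kappa I. \tag{1}$$

For detectors of strengths $k_j$ and efficiencies $\eta_j$,

$$R_\theta=U_\theta\operatorname{diag}(\eta_1k_1,\eta_2k_2)U_\theta^\top,\qquad K_\theta=\tfrac14\operatorname{adj}\!\big(U_\theta\operatorname{diag}(k_1,k_2)U_\theta^\top\big), \tag{2}$$

where $U_\theta=D_se^{-\theta J}$, $D_s=\operatorname{diag}(e^s,e^{-s})$, and $s$ is the anisotropy. We assume

$$\kappa>0,\qquad k_1>k_2\ge0,\qquad \eta_1\ge\eta_2,\qquad \eta_1>\eta_{\rm th}. \tag{3}$$

If $k_1=k_2$, the backaction does not depend on the angle and the problem is classical.

The purity is $p_t=(4\det\Sigma_t)^{-1/2}$, and the figure of merit is

$$\bar p=\limsup_{T\to\infty}\frac1T\int_0^Tp_t\,dt. \tag{4}$$

If the angle is chosen causally from the measurement record, Eq. (1) holds along each record. Our upper bounds therefore cover such feedback too.

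The matrices $R_\theta$ bound a planar disk $\mathcal D$, whose points are the mixtures. Each is the $\Omega\to\infty$ limit of a vibrational protocol $\theta_t=a\sin\Omega t+\theta_0$ [4].

### B. Reduction to a single efficiency

Define the *marginal efficiency* $\eta$ and a residual strength $k_0$ by

$$\eta=\frac{\eta_1k_1-\eta_2k_2}{k_1-k_2}\ge\eta_1,\qquad k_0=\frac{k_1k_2(\eta_1-\eta_2)}{\eta_1k_1-\eta_2k_2}\ge0. \tag{5}$$

Since $k_j=\eta_jk_j/\eta+k_0$, Eq. (1) becomes

$$\dot\Sigma_t=A\Sigma_t+\Sigma_tA^\top+Q+\frac{\operatorname{adj}R_t}{4\eta}-\Sigma_tR_t\Sigma_t, \tag{6}$$

with $Q=2\kappa\Sigma_{\rm th}+k_0D_s^{-2}/4$. Unequal efficiencies thus act as a common one, possibly above unity, together with a constant extra noise.

We study Eq. (6) for any *schedule*, meaning a bounded measurable function $R_t\ge0$. Through Sec. III we need only

$$A\text{ Hurwitz},\qquad \operatorname{tr}A=-2\kappa,\qquad Q>0,\qquad \eta\det Q>\kappa^2, \tag{7}$$

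which follows from (3). For constant $R$, let $p_\infty(R)$ be the steady-state purity.

### C. Lorentzian coordinates

On symmetric $2\times2$ matrices, $\langle Y,Z\rangle=\frac12\operatorname{tr}(Y\operatorname{adj}Z)$ is a Lorentzian inner product with $\langle Y,Y\rangle=\det Y$. Its forward cone consists of the positive semidefinite matrices. Put

$$Y=2\sqrt\eta\,\Sigma,\qquad \Delta=\det Y=\eta/p^2,\qquad m=2\sqrt\eta\,Q,\qquad r=\operatorname{adj}R/\sqrt\eta .$$

After a bounded time $\Delta>1$ (Appendix 1), and we may define

$$v=\frac{2Y}{\Delta-1},\qquad z=\sqrt{1+\det v}=\frac{\eta+p^2}{\eta-p^2}. \tag{8}$$

The purity $p=\sqrt{\eta(z-1)/(z+1)}$ is increasing and concave in $z$. In these variables,

$$\dot v=f(v,r):=\mathcal Bv+\big(2\kappa z-\langle m,v\rangle\big)v+(z-1)m+zr, \tag{9}$$

where $\mathcal Bv=(A+\kappa I)v+v(A+\kappa I)^\top$. The flow of $\mathcal B$ preserves determinants, so $\mathcal B$ is skew for $\langle\cdot,\cdot\rangle$. Information gain and backaction have merged into the single term $zr$.

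## III. A TEST FOR GLOBAL OPTIMALITY

Fix $R_\star\ge0$, with steady state $\Sigma_\star$ and purity $p_\star$. Its *purity gradient* is the symmetric matrix $N$ defined by $dp_\infty=\operatorname{tr}(N\,dR)$ at $R_\star$. The condition $N\ge0$ says that measuring a little more of any quadrature does not lower the steady-state purity, to first order.

**Proposition 1.** *Assume (7) and $N\ge0$. Every schedule with $\operatorname{tr}(NR_t)\le\operatorname{tr}(NR_\star)$ for all $t$ satisfies*

$$\int_0^T\big(p_t-p_\star+c\,\|\Sigma_t-\Sigma_\star\|^2\big)\,dt\le C\qquad\text{for all }T>0. \tag{10}$$

*The constants $c,C>0$ depend only on the model, $R_\star$, $\Sigma_0$, and a bound on $\|R_t\|$. In particular, $\bar p\le p_\star$.*

If $R_\star$ maximizes $p_\infty$ over a convex set, the trace condition holds throughout that set. Optimality among all schedules in the set then follows from the sign of one $2\times2$ matrix.

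The proof tracks $\ell=\langle n,v\rangle$, where $n$ is the positive multiple of $N$ defined by $dz_\infty=\langle n,dr\rangle$. We show that

$$\dot\ell\le-\lambda(\ell)\,(z-z_\star) \tag{11}$$

for an explicit positive function $\lambda$ of $\ell$ alone. Any excess of purity therefore depletes the bounded quantity $\int d\ell/\lambda$, which can be restored only during a deficit.

## IV. ANGLE PROTOCOLS

### A. Optimality of the best mixture

Let $R_\star$ now maximize $p_\infty$ over $\mathcal D$, so that $p_\star$ is the best vibrational purity of Ref. [4].

**Proposition 2.** *Assume (3), and let $s$ and $\omega$ be arbitrary. Suppose that at least one of the following holds:*

*(a) there is a single detector, $k_2=0$;*

*(b) $R_\star$ is an interior point of the disk $\mathcal D$;*

*(c) $k_2>0$, and no sufficiently small decrease of $k_2$ raises $p_\star$.*

*Then every measurable angle protocol obeys (10), and $\sup_\theta\bar p=p_\star$. In case (b), no periodic angle protocol attains the supremum.*

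The variational problem of Ref. [4] maximizes the geometric mean of the purity over $[0,T]$. That mean is at most the arithmetic one, so under these hypotheses the optimal value tends to $p_\star$. The three anisotropic optima computed numerically there are all interior. In such cases the lead of the variational protocol must disappear as the horizon and the vibration frequency grow.

### B. The optimal purity

In case (b), the search over the disk reduces to a scalar problem. Put

$$\mu=2\kappa\sqrt{\eta/\eta_{\rm th}},\qquad M=\mu\cosh2s+\tfrac12\sqrt\eta\,k_0,\qquad \varrho=\frac{\eta_1k_1+\eta_2k_2}{2\sqrt\eta}.$$

Then $z_\star$ is the largest $z>1$ for which

$$(2\kappa\ell+M+\varrho)z+|\sinh2s|\sqrt{(4\omega^2+\mu^2\ell^2)(1+\ell^2-z^2)}\ \ge\ M(1+\ell^2) \tag{12}$$

holds for some $\ell\ge\sqrt{z^2-1}$. For the example of Ref. [4] with $\kappa=0.05$ and $s=1$, this gives $z_\star\approx2.957$ and $p_\star\approx0.6485$, matching the value reported there.

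## V. VARIABLE-STRENGTH PROTOCOLS

In this section all detectors have the same efficiency $\eta\in(\eta_{\rm th},1]$. Thus $Q=2\kappa\Sigma_{\rm th}$, with $A$ as in (1) and $\kappa>0$. Any $R\ge0$ is realized by two detectors along its eigenvectors.

### A. Instantaneous constraints

Call a set $\mathcal R$ of positive semidefinite matrices *attenuable* if $R\in\mathcal R$ and $0\le R'\le R$ imply $R'\in\mathcal R$.

**Proposition 3.** *If $\mathcal R$ is compact, convex, and attenuable, every schedule with values in $\mathcal R$ has $\bar p\le\max_{\mathcal R}p_\infty$.*

An example is a position measurement of adjustable strength, as in stroboscopic monitoring [7,8]. Within the present model, no pulse train has a higher average purity than the best constant strength not exceeding its peak.

### B. Average constraints

Without backaction, the argument of Ref. [5] shows that a periodic schedule cannot even beat its own time average, since $p$ is concave and increasing in $\Sigma^{-1}$. With backaction this fails for almost every average.

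**Proposition 4.** *Let $R_\star>0$. Some periodic schedule with time average $R_\star$ has $\bar p>p_\infty(R_\star)$ if and only if $R_\star$ is not a multiple of $I$.*

*In particular, consider a single detector with $s\ne0$ whose best mixture is interior, as it is for all small $|s|$. A periodic modulation of its strength and angle, at unchanged mean strength, beats every protocol of constant strength.*

The improving schedule is a loop, $r_t=r_\star+r'\cos\Omega t+r''\sin\Omega t$. On its periodic orbit the mean of $z$ satisfies

$$\bar z-z_\star=\frac{\langle v_\star,r'\rangle\langle n,r''\rangle-\langle v_\star,r''\rangle\langle n,r'\rangle}{2z_\star\Omega}+O(\Omega^{-2}). \tag{13}$$

The leading term changes sign when the loop is reversed. It arises because the Lie bracket of the vector fields $zr'$ and $zr''$ is a skew linear map like $\mathcal B$, that is, an effective Hamiltonian.

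### C. Settings that cannot be attenuated

The sign condition in Proposition 1 and attenuability in Proposition 3 cannot be dropped.

**Proposition 5.** *There are parameters with $\eta=1$ and $\bar n>0$, and two settings $R_\pm>0$, such that some periodic switching between them has $\bar p>p_\infty(R)$ for every $R$ on the segment $[R_-,R_+]$.*

## VI. IMPACT OF A SECOND MODE

The gains constructed in Sec. V are small. With a second mode the gain can be nearly total. Take $\hbar=1$ and

$$\hat H=\omega\,\hat a_1^\dagger\hat a_1+(\omega+1)\,\hat a_2^\dagger\hat a_2+g(\hat X_1\hat X_2+\hat P_1\hat P_2). \tag{14}$$

The bath acts on mode 2. A single ideal detector of strength $k$, with $s=0$, monitors mode 1.

**Proposition 6.** *For every $\varepsilon>0$ there are positive $\bar n,\kappa,g,k,\omega$ such that the long-run joint purity exceeds $1-\varepsilon$ under the phase-locked protocol $\theta_t=\omega t$, and is below $\varepsilon$ for every mixture of angles.*

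The mechanism is backaction evasion [14]. At large $\omega$, every mixture monitors both rotating quadratures of mode 1, and the backaction drowns the signal from mode 2. The phase-locked detector reads a quadrature that it does not directly disturb.

## VII. CONCLUSIONS AND OPEN CASES

*Conclusions.* For one oscillator and one detector of fixed strength with $\eta>\eta_{\rm th}$, timing adds nothing to the long-run purity at any anisotropy, and Proposition 2 extends this to two detectors under its stated conditions. The classical reason for such a statement is absent, since a quantum schedule can beat its own average. The statement itself can fail under a mean-strength constraint, for other sets of settings, or with a second mode.

*Open cases.* We have not settled two detectors whose best mixture is a fixed angle that improves when the weaker detector is turned down. Nor do we treat a stronger detector that is less efficient, non-Gaussian states, or the exact optimum at a finite horizon or under a mean-strength constraint.

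## APPENDIX: PROOFS

We write $Y^\circ$ for the traceless part of $Y$. For $Y,Z\ge0$ we have $\langle Y,Z\rangle\ge\sqrt{\det Y\det Z}$, and $\langle Y,Z\rangle>0$ if $Y>0$ and $Z\neq0$. Hence a matrix orthogonal to a nonzero positive semidefinite matrix has nonpositive determinant.

We use two standard facts about Riccati equations [15]. Their solutions obey the comparison principle. For constant or periodic coefficients that are stabilizable and detectable, there is a unique constant or periodic positive semidefinite solution. It attracts all positive semidefinite solutions and is exponentially stable, so it depends smoothly on parameters. Stabilizability and detectability hold whenever the drift is Hurwitz.

These facts justify replacing mixtures by fast switching. Suppose uniformly bounded periodic schedules converge weakly, with fixed or vanishing periods. Their periodic solutions are uniformly bounded and Lipschitz, and any limit solves the limiting equation. By uniqueness they converge uniformly.

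### 1. The Lorentzian form

The identity $\Sigma R\Sigma=\operatorname{tr}(R\Sigma)\Sigma-\det\Sigma\operatorname{adj}R$ turns (6) into

$$\dot Y=\mathcal BY-2\kappa Y+m+\tfrac12(1+\Delta)r-\langle r,Y\rangle Y. \tag{A1}$$

Since $\dot\Delta=2\langle Y,\dot Y\rangle$,

$$\dot\Delta=2\langle m,Y\rangle-4\kappa\Delta-(\Delta-1)\langle r,Y\rangle. \tag{A2}$$

Equation (9) follows on using $2/(\Delta-1)=z-1$ and $2\Delta/(\Delta-1)=z+1$.

Dropping the last term of (6) bounds $Y_t$ from above, because $A$ is Hurwitz. By (7), $m_0:=\sqrt{\det m}>2\kappa$. Equation (A2) then gives $\frac{d}{dt}\sqrt\Delta\ge(m_0-2\kappa)/2$ whenever $\Delta\le1+\epsilon$, for some $\epsilon>0$. After a time $t_0$, therefore, $v_t$ is defined and stays in a compact set of positive definite matrices. Both $t_0$ and this set depend on the schedule only through its bound.

### 2. The purity gradient

Put $\tau=\langle m,v_\star\rangle-2\kappa z_\star$. By (A2), $\tau=2\kappa+\langle r_\star,Y_\star\rangle>0$. The steady-state equation is

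$$(\tau-\mathcal B)v_\star=(z_\star-1)m+z_\star r_\star. \tag{A3}$$

Increasing $r$ in the direction $Y_\star$ adds the negative definite term $\frac12(1-\Delta_\star)Y_\star$ to (A1). The linearization of (A1) is a stable Lyapunov operator, so the steady covariance strictly decreases to first order. Hence

$$\ell_\star=\langle n,v_\star\rangle>0. \tag{A4}$$

In particular, $N$ is never negative semidefinite.

Differentiating $f(v,r)=0$ gives $D_vf\,dv=-z_\star\,dr$. Pairing with $n$ gives $\langle n,D_vf\,dv\rangle=-z_\star\,dz=-\langle v_\star,dv\rangle$ for every $dv$. Written out, this is

$$(\tau+\mathcal B)n=\Lambda v_\star-\ell_\star m,\qquad \Lambda:=1+\frac{2\kappa\ell_\star+\langle n,m+r_\star\rangle}{z_\star}. \tag{A5}$$

Pairing (A5) with $n$ gives the first identity below. Pairing it with $v_\star$ and using (A3) gives $z_\star^2=\Lambda-\langle m,n\rangle+\tau\ell_\star$, and hence the second:

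$$\Lambda=\langle m,n\rangle+\frac{\tau\det n}{\ell_\star},\qquad z_\star^2=\frac{\tau}{\ell_\star}\big(\ell_\star^2+\det n\big). \tag{A6}$$

In the setting of Sec. V, which includes a single detector, we also have

$$N=\alpha I+\beta\operatorname{adj}R_\star\quad\text{for some }\alpha\in\mathbb R,\ \beta>0. \tag{A7}$$

Indeed, there $m\propto I$, $\mathcal BI=0$, and $\mathcal B^2=-4\omega^2$ on traceless matrices. The traceless parts of (A3) and (A5) give $(\tau^2+4\omega^2)n^\circ=\Lambda z_\star r_\star^\circ$, so it suffices to show that $\Lambda>0$. Solving (A5) for $n$ and pairing with $v_\star$ gives

$$\ell_\star\big(1+\langle m,v_\star\rangle/\tau\big)=\Lambda\int_0^\infty e^{-\tau t}\langle e^{-t\mathcal B}v_\star,v_\star\rangle\,dt .$$

Both the left side and the integral are positive, which proves (A7).

### 3. Proposition 1

Let $G(v)=\langle n,f(v,r_\star)\rangle$. The trace condition gives

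$$\dot\ell=G(v)+z\langle n,r_t-r_\star\rangle\le G(v). \tag{A8}$$

Write $\delta v=v-v_\star$, and likewise $\delta z$ and $\delta\ell$. Since $z^2-\det v=1$ at both $v$ and $v_\star$,

$$q:=z_\star\delta z-\langle v_\star,\delta v\rangle=\tfrac12\big(\det\delta v-\delta z^2\big).$$

The function $G$ is a quadratic polynomial in $(v,z)$ that vanishes at $(v_\star,z_\star)$. By (A5), its exact expansion there is

$$G=-z_\star\delta z+\Lambda q+\big(2\kappa\,\delta z-\langle m,\delta v\rangle\big)\delta\ell .$$

Splitting $\Lambda$ as in (A6), we obtain

$$G=-z_\star\delta z+\frac{\tau\det n}{\ell_\star}\,q-E,\qquad E:=\big(\langle m,\delta v\rangle-2\kappa\,\delta z\big)\delta\ell-\langle m,n\rangle q. \tag{A9}$$

*The term $E$.* Choose a Lorentz frame in which $m=(m_0,0,0)$ and $n=(n_0,n_1,0)$. Since $n\ge0$ and $n\neq0$, we have $n_0>0$ and $\det n=n_0^2-n_1^2\ge0$. With $\delta v=(x_0,x_1,x_2)$ and $\delta\ell=n_0x_0-n_1x_1$,

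$$E=\frac{m_0}{2n_0}\Big[\delta\ell^2+n_0^2\,\delta z^2+(\det n)\,x_1^2+n_0^2x_2^2\Big]-2\kappa\,\delta z\,\delta\ell .$$

Because $m_0>2\kappa$, $E$ is at least a positive multiple of the bracket. If $\det n>0$, the bracket controls $\|\delta v\|^2$. If $\det n=0$, it does so on compact sets of positive definite $v$. In that case $z^2-1=(v_0-v_1)(v_0+v_1)-v_2^2$ with one factor equal to $\ell/n_0>0$, so $v$ is a smooth function of $(\ell,z,v_2)$.

*The term $q$.* The matrix $v/\ell-v_\star/\ell_\star$ is orthogonal to $n$, so its determinant is nonpositive. Thus

$$2\langle v,v_\star\rangle\ge\frac{\ell_\star}{\ell}\det v+\frac{\ell}{\ell_\star}\det v_\star\ge\frac{\ell_\star}{\ell}(\det v-\det v_\star)+2\det v_\star .$$

Since $\det v-\det v_\star=z^2-z_\star^2\ge2z_\star\delta z$, it follows that

$$q\le z_\star(1-\ell_\star/\ell)\,\delta z .$$

*Conclusion.* Inserting this bound in (A9) and using the second identity of (A6) gives

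$$G\le-\lambda(\ell)\,\delta z-E,\qquad \lambda(\ell)=\frac{\tau\,(\ell_\star^2-\det n\det v_\star)}{z_\star\ell_\star}+\frac{\tau z_\star\det n}{\ell}. \tag{A10}$$

Both terms of $\lambda$ are nonnegative, and they cannot vanish together. Let $\Phi'=1/\lambda$. By (A8), for almost every $t\ge t_0$,

$$\frac{d}{dt}\Phi(\ell_t)+(z_t-z_\star)+\frac{E}{\lambda(\ell_t)}\le0 .$$

On the compact set of Appendix 1, $\Phi$ is bounded and $E/\lambda$ is at least a positive multiple of $\|\Sigma_t-\Sigma_\star\|^2$. Concavity gives $p_t-p_\star\le p'(z_\star)(z_t-z_\star)$. Integrating proves (10), with the interval $[0,t_0]$ absorbed into $C$. ∎

### 4. Propositions 2 and 3

In both propositions $R_\star$ maximizes $p_\infty$ over a convex set, so the bound follows once $N\ge0$.

For Proposition 2, suppose first that $R_\star$ is interior. Then $\operatorname{tr}(NR)$ is constant on $\mathcal D$, so $N$ is a multiple of $D_s^{-2}$. The multiple is positive by (A4).

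Otherwise $R_\star=R_\theta$ for some $\theta$. Let $w_1,w_2$ be the columns of $U_\theta$, and put $\tilde N=U_\theta^\top NU_\theta$. Since $\operatorname{tr}(NR)$ is maximal on $\mathcal D$ at $R_\theta$, we have $\tilde N_{12}=0$ and $\tilde N_{11}\ge\tilde N_{22}$. By (A4), $\tilde N_{11}>0$.

In case (a), $(\operatorname{adj}R_\star)w_1=0$, so (A7) gives $\tilde N_{11}=\alpha|w_1|^2$. Hence $\alpha>0$ and $N>0$.

In case (c), let $P(k_2)$ be the steady-state purity at the fixed angle $\theta$. The hypothesis implies $P'(k_2)\ge0$. Compare raising $k_2$ by $dk$ in (1) with raising $R$ by $\eta\,w_2w_2^\top dk$ in (6), at fixed $Q$ and $\eta$. The two changes add the same backaction, and the second adds at least as much information because $\eta\ge\eta_2$. By comparison, $\eta\tilde N_{22}\ge P'(k_2)\ge0$, so $N\ge0$.

Vibrational protocols approach $p_\star$, so it is the supremum. If a periodic protocol attains it, (10) forces the periodic solution to equal $\Sigma_\star$. Then (9) forces $R_{\theta_t}=R_\star$ almost everywhere, which is impossible in case (b).

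For Proposition 3, if $R_\star=0$ then (A7) and (A4) give $N>0$. Otherwise let $w$ be an eigenvector for the largest eigenvalue of $R_\star$. By (A7), it is an eigenvector for the smallest eigenvalue of $N$. Since $R_\star-\epsilon ww^\top\in\mathcal R$ for small $\epsilon>0$, that eigenvalue is nonnegative. ∎

To obtain (12), rescale $n$ to $D_s^{-2}$ and write $v=\ell n+v_\perp$ and $m=Mn+m_\perp$. Then $-\det v_\perp=1+\ell^2-z^2$ and

$$G=(2\kappa\ell+M+\varrho)z-M(1+\ell^2)-\langle\mathcal Bn+\ell m_\perp,v_\perp\rangle .$$

The spacelike vectors $\mathcal Bn$ and $m_\perp$ are orthogonal, with lengths $2|\omega\sinh2s|$ and $\mu|\sinh2s|$. Thus (12) says that $G\ge0$ at some $v$ with the given $(\ell,z)$. This holds at $v_\star$, and by (A10) it fails whenever $z>z_\star$.

### 5. Proposition 4

Take $r_t=r_\star+r'\cos\Omega t+r''\sin\Omega t$, with $r',r''$ small enough that $r_t>0$. Overlines denote means over a period.

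The periodic solution varies by $O(\Omega^{-1})$ within a period, so averaging (9) gives $f(\bar v,r_\star)=O(\Omega^{-1})$. The only zero of $f(\cdot,r_\star)$ is $v_\star$, and it is nondegenerate. Hence $\delta v=O(\Omega^{-1})$ uniformly. It follows that $G=-z_\star\delta z+O(\Omega^{-2})$ and

$$\dot z=\langle v_\star,r'\rangle\cos\Omega t+\langle v_\star,r''\rangle\sin\Omega t+O(\Omega^{-1}).$$

Integration by parts gives, up to $O(\Omega^{-2})$,

$$\overline{z\cos\Omega t}=-\frac{\langle v_\star,r''\rangle}{2\Omega},\qquad \overline{z\sin\Omega t}=\frac{\langle v_\star,r'\rangle}{2\Omega}.$$

Averaging the equality in (A8) now yields (13). Also $\bar p-p_\star=p'(z_\star)(\bar z-z_\star)+O(\Omega^{-2})$. A gain is therefore available unless $n$ is parallel to $v_\star$.

If they are parallel, (A5) makes $\mathcal Bn+\ell_\star m$ a multiple of $n$. The traceless matrix $\mathcal Bn$ is orthogonal to both $n$ and $m$, hence to itself, so it vanishes. Then $n\propto m\propto I$, and (A7) gives $R_\star\propto I$.

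Conversely, let $R_\star\propto I$. Put $l=\langle I,v\rangle$ and $Z=\sqrt{1+l^2}\ge z$. Equation (9) gives $\dot l=(2\kappa l+m_0+\langle I,r_t\rangle)z-m_0Z^2$, so

$$\frac{d}{dt}\operatorname{arsinh}l\le\langle I,r_t\rangle-F(Z),\qquad F(Z)=m_0(Z-1)-2\kappa\sqrt{Z^2-1}.$$

The function $F$ is convex with $F(1)=0$, and the isotropic steady state satisfies $F(z_\star)=\langle I,r_\star\rangle>0$. On a periodic solution, Jensen's inequality gives $F(\bar Z)\le F(z_\star)$. Hence $\bar z\le\bar Z\le z_\star$ and $\bar p\le p_\star$.

For a single detector with an interior optimum, $R_\star>0$ and $N\propto D_s^{-2}$. If $s\ne0$, (A7) shows that $R_\star$ is not a multiple of $I$. Every $R>0$ is a mixture of angles at strength $\operatorname{tr}(D_s^{-2}R)/\eta$, which is linear in $R$. Fast switching of the angle therefore approximates the improving loop at unchanged mean strength, and Proposition 2(a) completes the comparison.

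Finally, at $s=0$, (A7) shows that $p_\infty$ strictly increases toward the center of $\mathcal D$. The center is thus the only maximizer, and by continuity all maximizers are interior for small $|s|$. ∎

### 6. Proposition 5

Take $\eta=1$, $\omega=\frac12$, $\kappa=\frac14$, and for now $\bar n=0$. For complex $\zeta$ let $S(\zeta)=\left[\begin{smallmatrix}\operatorname{Re}\zeta&\operatorname{Im}\zeta\\ \operatorname{Im}\zeta&-\operatorname{Re}\zeta\end{smallmatrix}\right]$. For small $h>0$, consider the segment

$$R(u)=(\tfrac12+u)I-h\,S\big(1+i+u(1+d)\big),\qquad d=\frac{17+7i}{24},\qquad |u|\le u_0 .$$

For constant or periodic $u_t$, the attracting solution has expansions $Y=I+hS(1+\xi)+O(h^2)$ and $\Delta=1+\frac12h^2(1+y)+O(h^3)$. Insert them in (A1) and (A2), using $\operatorname{tr}Y=2\sqrt{\Delta-\det Y^\circ}$. This gives

$$\dot\xi=-(1+i+u)\xi+ud,\qquad \dot y=-(1+u)y+2\operatorname{Re}\xi+|\xi|^2-u, \tag{A11}$$

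and $p=1-\frac14h^2(1+y)+O(h^3)$. For constant $u$ with $|u|\le1/288$,

$$y=\frac{u^2(1/288-u)}{(1+u)(2+2u+u^2)}\ge0 .$$

Now let $u=u_0\cos(t/3)$. To first order in $u_0$,

$$\xi=\frac{u_0}{2}\Big(\frac{79-47i}{200}e^{it/3}+\frac{5-i}{8}e^{-it/3}\Big),\qquad y=u_0\operatorname{Re}\Big(\frac{2-11i}{100\,(1+i/3)}e^{it/3}\Big).$$

Averaging the first equation of (A11) shows that the mean of $\xi$ is $-\overline{u\xi}/(1+i)$. Up to $O(u_0^3)$, we find

$$\overline{|\xi|^2}=\frac{247u_0^2}{1600},\qquad \overline{2\operatorname{Re}\xi}=-\frac{264u_0^2}{1600},\qquad \overline{uy}=-\frac{12u_0^2}{1600}.$$

Averaging the second equation then gives $\bar y=-u_0^2/320+O(u_0^3)$.

Fix $u_0\le1/288$ with $\bar y<0$. For small $h$, this schedule strictly beats every constant one on the segment. The strict inequality survives a small increase of $\bar n$, and also the replacement of $u_t$ by sufficiently fine periodic switching between $\pm u_0$. Take $R_\pm=R(\pm u_0)$. ∎

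### 7. Proposition 6

Fix $\sigma=2\bar n+1>\max(1,4/\varepsilon)$ and set $k=g^{-2}$. We choose $\kappa$ next, then $g$, and finally $\omega$.

*The phase-locked protocol.* Pass to the frame rotating at $\omega$, and rescale canonically by $\hat X_1=g\tilde X$ and $\hat P_1=\tilde P/g$. Neither step changes the purity. The detector now measures $\tilde X$ with unit strength, and the Hamiltonian is

$$\tfrac12(\hat X_2^2+\hat P_2^2)+\tilde P\hat P_2+g^2\tilde X\hat X_2 .$$

The resulting Riccati equation does not involve $\omega$, and its coefficients are continuous at $g=\kappa=0$. At that point the drift is

$$\dot{\tilde X}=P_2,\qquad \dot P_2=-X_2,\qquad \dot X_2=P_2+\tilde P,\qquad \dot{\tilde P}=0 .$$

This system is observable from $\tilde X$ and controllable from the backaction on $\tilde P$, so it has an attracting steady state. That state is pure, since ideal monitoring without a bath preserves pure states. By continuity, the steady-state purity exceeds $1-\varepsilon$ for all small $\kappa$ and $g$. Fix such a $\kappa>0$.

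*Mixtures.* Work in the laboratory frame with $Y=2\Sigma$, so that the joint purity is $(\det Y)^{-1/2}$. The drift is Hurwitz for $g,\kappa>0$. A mixture is a matrix $R\ge0$ on mode 1 with $\operatorname{tr}R=k$. At $Y_0=\frac12(I\oplus\sigma I)$, the right side of the Riccati equation equals

$$\begin{bmatrix}\frac{3k}{16}I&-\frac g2(\sigma-1)J\\[2pt] \frac g2(\sigma-1)J&\kappa\sigma I\end{bmatrix}-\tfrac58\,(R^\circ\oplus0).$$

Fix $g$ small enough that the first matrix is also positive definite. Let $W$ be the traceless symmetric solution of $[W,J]=\frac58R^\circ$, and replace $Y_0$ by $Y_1=Y_0+\omega^{-1}(W\oplus0)$. The rotation at frequency $\omega$ cancels the term in $R^\circ$. All other changes are $O(\omega^{-1})$, uniformly in $R$.

For large $\omega$ the right side is therefore positive definite at $Y_1$. By comparison, the solution starting at $Y_1$ stays above it, and so does the steady state. The purity of every mixture is thus at most $(\det Y_1)^{-1/2}=4/\sigma+O(\omega^{-1})$, which is below $\varepsilon$ for large $\omega$. ∎
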